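\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{{\mathbb E}}
\def\e{\epsilon}
\def\s{\sigma}
\def\ov{\overline v}
\def\uv{\underline v}

\begin{document}

\title{Who Picks the Bandwagon? Uniqueness beyond the mean field threshold in a finite population of conformists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can a finite society of conformists overturn its majority just because everybody expects it to? In the bandwagon game of Dai Pra, Sartori and Tolotti an infinite society can, as soon as the mobility $\mu$ exceeds $\lambda^2/8$, where $\lambda$ is the discount rate. We show that this threshold does not govern the $N$-player game. If $N\geq3$ and $\mu(1+\e)\leq\lambda^2/4$, where $\e\in[0,1)$ measures crowding, the infinite-horizon game has exactly one subgame perfect equilibrium, even when controls may be asymmetric and depend on the whole past. In this equilibrium nobody ever leaves the majority. Some bound on the mobility is needed: for $\e=0$, and for $\mu/\lambda^2$ and $N$ above absolute constants, we construct subgame perfect equilibria in which the majority changes side forever, although the mean field game has no periodic orbit.
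\end{abstract}

\begin{quote}
\textbf{Keywords:} Consensus; Equilibrium selection; Mean field games; Opinion dynamics; Subgame perfect equilibrium
\end{quote}

\section*{Introduction}

When agents wish to be on the winning side and changing side is costly, the winner may be determined by the initial state or by self-fulfilling beliefs. This is the problem of \emph{history versus expectations} (see \cite{Kr}, \cite{Ma}). Dai Pra, Sartori and Tolotti \cite{DST} proposed a two-state game with discounted lifetime utility in which both things happen. They formulate it for $N$ agents and analyze its formal mean field limit. With low mobility, the limit has one equilibrium and the initial majority wins. Beyond the threshold $\mu=\lambda^2/8$, equilibria spiral around the tie and the initial minority may win. A similar picture holds with thermal noise (see \cite{HS}).

Here we ask whether the $N$-player game has this phase transition at all. Multiplicity seems likely at first sight. The horizon is infinite, choices are reversible, and finitely many agents can watch and punish one another, which usually creates equilibria (see \cite{Du}, and \cite{DGG}, \cite{CR} for large populations). Our main result goes the other way. In an explicit range of parameters, which for constant mobility reaches twice the mean field threshold, the game has a \emph{unique} subgame perfect equilibrium for every $N\geq3$. In this range the minority never wins, so the oscillating mean field equilibria are not limits of subgame perfect equilibria. The value $\lambda^2/8$ keeps a different meaning: above it, and only above it, a lead of one vote sets a very large society in motion at positive speed.

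Two strands of literature are close to this result. The first concerns games with a \emph{finite} horizon. There the Markov perfect equilibrium is unique because it solves an ordinary differential equation backward from the terminal time (see \cite{GMS}, and \cite{HSY} for discrete time), and the issue is to find its limit (see \cite{HL}). For two-state conformist games, \cite{CDFP} and \cite{BZ} prove that agents in the majority stay put and that the entropy solution of the master equation is selected. Our equilibrium is the stationary analogue of theirs. What is new is its uniqueness when there is no terminal time to start from, and no symmetry or Markov property is imposed.

The second strand concerns uniqueness in dynamic coordination games with infinite horizon. It has been obtained from aggregate payoff shocks in \cite{FP} and from identical payoffs in \cite{LM}. For two players, \cite{AI} obtain a unique limit outcome at intermediate discount rates. Our game has no payoff shocks, effort costs are private, and $N$ is arbitrary. We borrow two ideas: contagion from extreme states, as in \cite{FP}, and the comparison of the best and worst equilibrium payoffs, as in \cite{SS}.

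We also show that, for constant mobility and large $N$, uniqueness does fail at a mobility that stays bounded as $N\to+\infty$. The equilibria we construct oscillate forever, which the mean field game cannot do without crowding. They rely on punishments that restart after each deviation, in the spirit of \cite{Ab}. That punishments can produce limits which are not mean field equilibria was already shown, in other games, in \cite{DGG} and \cite{CR}.

\section*{The microscopic model}

There are $N\geq3$ agents with states $\s_i\in\{-1,1\}$ and average state $m_N$. We call $x_i=\s_im_N$ the \emph{alignment} of agent $i$. She flips her state at a rate $u_i\geq0$ of her choice and maximizes
\[
\E\int_0^{+\infty}e^{-\lambda t}\Big(x_i(t)-\frac{u_i^2(t)}{2\mu_{x_i(t)}}\Big)dt,
\qquad \mu_x:=\mu(1+\e x),
\]
where $\mu>0$ and $\e\in[0,1)$. These are the two specifications of \cite{DST}: constant mobility ($\e=0$) and crowding ($\e>0$). By rescaling time we take $\lambda=1$ from now on, so that $\mu$ stands for $\mu/\lambda^2$.

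A \emph{history} records the initial configuration, the current time, and who has flipped at what time. A \emph{control} is a bounded nonnegative Borel function of the history. A profile of controls is a \emph{subgame perfect equilibrium}, or simply an \emph{equilibrium}, if there is no history after which some agent gains by changing her control. We identify profiles that agree, after each history, at almost every time until the next flip. Bounded closed-loop profiles $u_i=\varphi_i(t,\s(t))$, as in \cite{DST}, are equilibria in this sense whenever they are Nash from every initial time and configuration.

One profile will play a special role. Let $h=2/N$, and call \emph{margin} a positive value $m$ of $|m_N|$. At margin $m$ the majority has $k=(1+m)/h$ members. The minority has $\ell=(1-m)/h$ members, with mobility $\nu=\mu_{-m}$. Suppose that only the minority moves. The utilities $W=W(m)$ of the majority and $L=L(m)$ of the minority should then satisfy $W(1)=1$ and, for $m<1$,
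\begin{equation}\label{rec}
\begin{split}
W&=m+\ell\nu g\,(W_+-W),\qquad g=W_+-L,\\
L&=-m+\tfrac{\nu}{2}g^2+(\ell-1)\nu g\,(L_+-L).
\end{split}
\end{equation}
The subscript $+$ means evaluation at $m+h$, and terms with a zero coefficient are always omitted. Eliminating $L$, we find that $g$ is a root of
\begin{equation}\label{Q}
Q(e):=(\ell-\tfrac12)\nu e^2+\big[1-(\ell-1)\nu(W_+-L_+)\big]e-(W_++m).
\end{equation}
By downward induction $W_+>0$, so $Q$ has exactly one positive root, which we take as $g=g_N(m)$. For $N$ even, let $g_N(0)$ be the positive root of
\begin{equation}\label{tie}
W(h)-g=\tfrac\mu2g^2+\tfrac N2\mu g^2+\big(\tfrac N2-1\big)\mu g\,\big(g-W(h)+L(h)\big).
\end{equation}
In the \emph{bandwagon profile}, agents in the majority do not flip, agents in the minority flip at rate $\mu_{-m}g_N(m)$, and at a tie everybody flips at rate $\mu g_N(0)$.

\section*{The macroscopic model}

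As shown in \cite{DST}, mean field equilibria are the bounded solutions, with $m(0)\in[-1,1]$ given, of
\begin{equation}\label{mfg}
\left\{\begin{array}{l}
\dot z=\frac\mu2z|z|+\frac{\mu\e m}{2}z^2+z+2m,\\[2pt]
\dot m=-(1+\e)\mu m|z|-\mu(1+\e m^2)z,
\end{array}\right.
\end{equation}
where $z$ is the gain from moving from state $1$ to state $-1$. For $\e=0$ that paper proves the following facts. If $\mu\leq1/8$, the bounded solution is unique. If $\mu>1/8$ and $|m(0)|\neq0$ is small, there are several bounded solutions, lying on curves that spiral around the origin. There is never a non-constant periodic orbit, since the divergence of the vector field is positive. For $\e>0$ and large $\mu$, \cite{DST} gives numerical evidence of a periodic orbit. We use these facts only for comparison.

\section*{Finite populations: moderate \& high mobility}

We now state the results. Their proofs are in Appendices A--D.

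\subsection*{Moderate mobility: history decides}

\begin{theorem}\label{th1}
Let $N\geq3$, $\e\in[0,1)$ and $\mu(1+\e)\leq1/4$. The bandwagon profile is the only subgame perfect equilibrium. In particular, if $m_N(0)\neq0$, the society almost surely reaches consensus on $\mathrm{sign}(m_N(0))$, and does so monotonically.
\end{theorem}

For every $\e\in[0,1)$ the hypothesis allows values $\mu>1/8$. The next result identifies the selected mean field equilibrium and shows what changes at $1/8$.

\begin{theorem}\label{th2}
Let $\e\in[0,1)$ and $\mu(1+\e)\leq1/4$. As $N\to+\infty$, $g_N$ converges locally uniformly on $[0,1)$ to a locally Lipschitz function $D$, which is the only bounded positive solution on $(0,1)$ of
\begin{equation}\label{D}
(1-m)\mu_{-m}DD'=D-2m+\tfrac12\mu_{-m}D^2 .
\end{equation}
If $m_N(0)>0$ and $m_N(0)\to m_0\in[0,1)$, then in equilibrium $m_N$ converges in probability, locally uniformly in time, to the solution of
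\begin{equation}\label{lim}
\dot m=(1-m)\mu_{-m}D(m),\qquad m(0)=m_0,
\end{equation}
and $(z,m)=(-D(m),m)$ solves \eqref{mfg}. There are two regimes.
\begin{itemize}
\item[(a)] If $\mu\leq1/8$, then $D(0)=0$.
\item[(b)] If $\mu>1/8$, then $D(0)>0$, so the limit leaves $m_0=0$ at positive speed. Moreover, for every small $m_0>0$, system \eqref{mfg} has another bounded solution, with $m(t)\to-1$, which is not a limit of subgame perfect equilibria.
\end{itemize}
\end{theorem}

Why do expectations lose their power? Suppose that the outcome is settled at margin $m+h$, and that at margin $m$ the majority fears a run. In a continuum, nobody can affect such a run. In a finite society, one flip by any member of the minority ends it, and places that agent on the winning side. The two sides are therefore in a race to flip first. The proof shows that the minority is too eager for a run to be self-fulfilling. The outcome is then settled at margin $m$ as well, and the argument proceeds, one vote at a time, down to the tie.

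\subsection*{High mobility: periodicity without crowding}

\begin{theorem}\label{th3}
Let $\e=0$, $a\in(0,1)$, $\rho=\sqrt{(1-a)/(1+a)}$ and $0<\tau<\log(2-\rho)$. There are $\mu_0,N_0,C$, depending only on $a$ and $\tau$, such that for all $\mu\geq\mu_0$ and $N\geq N_0$ the game has more than one subgame perfect equilibrium with the following property. From any initial configuration, $m_N$ reaches one of two values $\pm a_N$, where $|a_N-a|\leq2/N$. It then forever alternates between resting at one of them for a time $\tau$ and moving monotonically to the other. The durations of these moves are i.i.d., with mean at most $C/\mu$ and variance at most $C/N$.
\end{theorem}

Thus the oscillation has macroscopic amplitude, and the fluctuations of its period vanish as $N\to+\infty$. During a rest, the minority would like to join the majority. It is deterred by a credible threat: any flip sends the society to a long stalemate near $m_N=0$, where almost nothing is earned.

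\section*{Conclusions}

For constant mobility, let $\mu_N^*$ be the infimum of the mobilities at which the $N$-player game fails to have a unique subgame perfect equilibrium. In the original units we have shown that, for an absolute constant $C$ and all large $N$,
\[
\lambda^2/4\;\leq\;\mu_N^*\;\leq\;C\lambda^2 .
\]
So the finite game does lose uniqueness, on the same scale as the mean field game, but at a threshold that does not converge to $\lambda^2/8$. Just above $\lambda^2/8$ the mean field game has equilibria that finite societies cannot sustain, while at high mobility it misses oscillations that they can.

We do not claim that the constant $1/4$ is optimal, and we do not know whether $\mu_N^*$ converges. Theorem \ref{th1} also says nothing about Nash equilibria that rely on non-credible threats.

\subsection*{Appendix A. Dynamic programming and the bandwagon profile}

Fix a profile and a history. Let $V_i(t)$ be the continuation utility of agent $i$ at a later time $t$ if nobody has flipped in the meantime, and let $V_i^j(t)$ be her continuation utility if agent $j$ is the next to flip, at time $t$. Conditioning on the next flip shows that $V_i$ is Lipschitz and that, for almost every $t$,
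\begin{equation}\label{dp}
V_i-\dot V_i=x_i-\frac{u_i^2}{2\mu_{x_i}}+\sum_{j=1}^Nu_j\,(V_i^j-V_i).
\end{equation}
Conversely, by Dynkin's formula, a bounded solution of \eqref{dp} after all histories is the family of continuation utilities. The same formula shows that replacing $u_i$ by $\tilde u_i$ changes the utility of $i$ by the expected discounted integral, under the new profile, of $\phi(\tilde u_i)-\phi(u_i)$, where $\phi(u)=u(V_i^i-V_i)-u^2/(2\mu_{x_i})$. Hence a profile is an equilibrium if and only if, after each history and at almost every time,
\begin{equation}\label{br}
u_i=\mu_{x_i}[V_i^i-V_i]^+ .
\end{equation}
In equilibrium $|V_i|\leq1$, since $u_i=0$ guarantees at least $-1$.

In the rest of Appendices A--C we assume $\mu(1+\e)\leq1/4$, so that $\mu_x\leq1/4$ for all $x$. At margin $m$ we write
\[
y:=m-h/2\geq0,\qquad\delta:=W_+-W,\qquad\kappa:=3+2\e .
\]

\begin{lemma}\label{L1}
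For every margin $m<1$:
\begin{itemize}
\item[(i)] $m<W<W_+\leq1$ and $W+L\geq0$; hence $g<2W_+\leq2$;
\item[(ii)] $W\leq m+(1-m)/\kappa$;
\item[(iii)] $L\leq-y/2$;
\item[(iv)] $L\leq-m+\nu g^2/2$, and $L_+\leq L$ if $\ell\geq2$.
\end{itemize}
\end{lemma}

\begin{proof}
We use downward induction on $m$.

(i) $W$ is a strict convex combination of $m$ and $W_+\geq m+h$. The sum $S=W+L$ satisfies $S=\frac\nu2g^2+\nu g\delta+(\ell-1)\nu g(S_+-S)$, so $S\geq0$.

(ii) Otherwise $\delta<h(\kappa-1)/\kappa$. Since $\nu g\leq2\mu\leq1/(\kappa-1)$, this gives $W-m=\ell\nu g\delta<(1-m)/\kappa$, a contradiction.

(iii) Otherwise $g<1+y/2\leq3/2$, and $L_+-L<-h/2$ if $\ell\geq2$. As $g-(\ell-1)h<\frac32(y+h)$, we obtain the contradiction
\[
L\leq-m+\tfrac{\nu g}2\big(g-(\ell-1)h\big)\leq-y-\tfrac h2+\tfrac9{32}(y+h)<-\tfrac y2 .
\]

(iv) For $\ell=1$ the first claim is an equality. For $\ell\geq2$ the two claims are equivalent, by \eqref{rec}. If they fail, then $g>W_+-L_+=g_+-\delta_+\geq0$, so $g^2\geq g_+^2-2g_+\delta_+$. Using $\nu\geq\nu_+$ and (iv) at $m+h$, we get
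\[
L-L_+>h-\nu_+g_+\delta_+=h-\frac{W_+-m-h}{\ell-1}\geq0,
\]
which is again a contradiction.
\end{proof}

The values $W$, $L$ and, at a tie, $W(h)-g_N(0)$ solve \eqref{dp} for the bandwagon profile. Condition \eqref{br} holds by construction in the minority and at a tie. A member of the majority who flips obtains $L(m-h)\leq0$ if $m>h$, obtains $W(h)-g_N(0)$ if $m=h$, and keeps $W(m)$ if $m=h/2$. She never gains. Therefore the bandwagon profile is an equilibrium.

\subsection*{Appendix B. Proof of Theorem \ref{th1}}

Alignments range over $\{1,1-h,\dots,h-1\}$, and intervals below are intersected with this set. All alignments are multiples of $h/2$. An agent with alignment $x$ has $(1+x)/h-1$ \emph{companions} in her own state and $(1-x)/h$ \emph{opponents}, whose alignment is $-x$. Her alignment becomes $h-x$ if she flips, $x-h$ if a companion flips, and $x+h$ if an opponent flips.

Let $\ov(x)$ and $\uv(x)$ be the supremum and the infimum of $V_i$ over all equilibria, histories and agents with $x_i=x$. It suffices to show that both equal the bandwagon values, because \eqref{br} then determines the controls. By \eqref{br}, the rate of an agent with alignment $x$ lies in $I(x)=[\alpha(x),\beta(x)]$, where
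\[
\alpha(x)=\mu_x[\uv(h-x)-\ov(x)]^+,\qquad\beta(x)=\mu_x[\ov(h-x)-\uv(x)]^+ .
\]

\begin{lemma}\label{L2}
For $v=\ov$ and each $x$, there are $u\in I(x)$ and $u'\in I(-x)$ such that
\begin{multline}\label{env}
v(x)\leq x+\frac{\mu_x}2\big([v(h-x)-v(x)]^+\big)^2\\
+\frac{1+x-h}h\,u\,\big(v(x-h)-v(x)\big)+\frac{1-x}h\,u'\big(v(x+h)-v(x)\big).
\end{multline}
The same holds for $v=\uv$, with the inequality reversed.
\end{lemma}

\begin{proof}
In the right-hand side, with $v=\ov$, replace the three subtracted terms $v(x)$ by a variable $\xi$, and let $\Phi(\xi)$ be the maximum over $u,u'$. By \eqref{dp} and \eqref{br}, $\dot V_i\geq V_i-\Phi(V_i)$ whenever $x_i=x$. If $\ov(x)>\Phi(\ov(x))$, then for some $c>0$ we have $\xi-\Phi(\xi)\geq c$ on $[\ov(x)-c,\ov(x)]$. Take an equilibrium and a history with $V_i$ in this interval, and prolong the history without flips. Then $V_i$ eventually exceeds $\ov(x)$, which is impossible. The proof for $\uv$ is symmetric.
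\end{proof}

We call the last three terms of \eqref{env} the \emph{own}, \emph{companion} and \emph{opponent} terms.

We argue by downward induction. Fix a margin $m$, and assume that $\ov$ and $\uv$ equal the bandwagon values for $|x|>m$. The main task is to prove that $\beta(m)=0$. Let $j=Nm=Ny+1$ be the lead in votes. Put $s=[L+m-h]^+$ if $m<1$, and $s=0$ if $m=1$. By Lemma \ref{L1}(iii),
\begin{equation}\label{s}
s\leq[y-h]^+/2 .
\end{equation}
Steps 1 and 2 concern $m<1$ only.

\medskip\noindent\emph{Step 1: the minority.}
First, $\ov\leq W_+$ on $[-m,m]$. Indeed, at a maximum point $x$ with $\ov(x)>W_+$, inequality \eqref{env} would give $\ov(x)\leq x\leq m$. Next we claim that
\begin{equation}\label{low}
\uv(-m)<L\quad\Longrightarrow\quad\beta(m)>0\ \text{ and }\ \uv(h-m)<\uv(-m).
\end{equation}
If the conclusion fails, the opponent term for $\uv$ at $-m$ is nonnegative. Put $e=W_+-\uv(-m)>g$, so that $\beta(-m)=\nu e$. If $\ell=1$ or $L_+\geq\uv(-m)$, Lemmas \ref{L2} and \ref{L1}(iv) give $\uv(-m)\geq-m+\nu e^2/2>L$, a contradiction. Otherwise the companion term is smallest for $u=\nu e$, and Lemma \ref{L2} gives $Q(e)\leq0$, contradicting $e>g$. This proves \eqref{low}.

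Now suppose that $q:=\ov(-m)-L>0$, and put $e=g-q\geq0$. Then $\alpha(-m)=\nu e$. By Lemma \ref{L1}(iv), the companion term for $\ov$ at $-m$ is largest for $u=\nu e$. So \eqref{env} gives $-Q(e)\leq k\beta(m)[\ov(h-m)-\ov(-m)]^+$. On the other hand,
\[
-Q(e)=q\Big((\ell-\tfrac12)\nu e+\frac{W_++m}g\Big),\qquad\frac{W_++m}g>\frac12>\frac{\nu e}2 .
\]
Hence
\begin{equation}\label{up}
q>0\quad\Longrightarrow\quad0\leq\ell\nu eq<k\beta(m)\,[\ov(h-m)-\ov(-m)]^+ .
\end{equation}

\medskip\noindent\emph{Step 2: $L-s\leq\uv\leq\ov\leq W+s$ on $[-m,m]$.}
Note that $L-s=\min\{L,h-m\}\leq0$. Suppose the minimum of $\uv$ on $[-m,m]$ is smaller, and is attained at $x$. By \eqref{low}, $x\neq-m$. Then all three terms are nonnegative, so $\uv(x)\geq x\geq h-m$, a contradiction.

Suppose the maximum of $\ov$ on $[-m,m]$ exceeds $W+s$, and is attained at $x$. By \eqref{up}, $x\neq-m$. If $|x|<m$, then \eqref{env} gives $\ov(x)\leq x<W$. If $x=m$, we use $\beta(-m)\leq\nu(g+s)$, $0\leq W_+-\ov(m)\leq\delta-s$ and $\delta\leq g$ to obtain
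\[
\ov(m)\leq m+\ell\nu(g+s)(\delta-s)\leq m+\ell\nu g\delta=W .
\]
Both cases are contradictory.

\medskip\noindent\emph{Step 3: utilities stay close to alignments.}
Let $j\geq3$, so that $y\geq h$; this includes $m=1$. Put $J=[h-m,m]$ and
\[
\omega=\max_{x\in J}\max\{\ov(x)-x,\ x-\uv(x)\},\qquad r=\max\{y,\ W+s-m\}.
\]
We claim that $\omega\leq r$. Suppose instead that $\omega>r$. The set $J$ is invariant under $x\mapsto h-x$, and $|x-h/2|\leq y<\omega$ on $J$. Therefore
\[
\beta(x)\leq\tfrac12(\omega+h/2-x),\qquad x\in J .
\]

Assume first that $\uv(x)=x-\omega$ for some $x\in J$. The own and opponent terms are nonnegative. If there are companions, then $\uv(x-h)\geq x-h-\omega$; for $x-h=-m$ this follows from Step 2, since $L-s\geq-W-s\geq-m-r$. Lemma \ref{L2} gives
\[
2\omega\leq(1+x-h)(\omega+h/2-x).
\]
If $x\geq h/2$, the first factor is less than $2$ and the second is at most $\omega$. If $x\leq0$, the first is at most $1$ and the second is less than $2\omega$. Both cases are impossible.

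Assume next that $\ov(x)=x+\omega$ for some $x\in J$. Since $\ov(m)\leq W+s$, we have $x\neq m$, so $-x\in J$. The companion term is nonpositive. This is clear if $x>h-m$. If $x=h-m$ and $m<1$, it follows from \eqref{up} and $\ov(x)>h/2>L$. Thus \eqref{env} gives
\begin{equation}\label{om}
2\omega\leq\big([h/2-x]^+\big)^2+(1-x)(\omega+h/2+x).
\end{equation}
For $x\geq h/2$ this yields $\omega\leq x+h/2\leq y$. For $x=0$ it yields $\omega\leq h/2+h^2/4\leq y$. For $x=-t\leq-h/2$, put $p=t+h/2\leq y$. Since $p\leq2t$ and $p\leq1-h/2$, we have $p^2\leq2t-th$. So the right-hand side of \eqref{om} is
\[
p^2+(1+t)(\omega-p+h)\leq2p+(1+t)(\omega-p)<2\omega .
\]
All three cases are contradictory, and the claim is proved.

If $r=y$, the claim gives $\ov(h-m)\leq h/2\leq\uv(m)$, that is, $\beta(m)=0$. This applies to $m=1$, where Lemma \ref{L2} then gives $\uv(1)=\ov(1)=1$ and starts the induction.

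\medskip\noindent\emph{Step 4: the race.}
Two cases remain, both with $m<1$:
\begin{itemize}
\item[(A)] $j\leq2$. Here $s=0$ by \eqref{s}, and we put $\gamma=0$.
\item[(B)] $j\geq3$ and $W+s-m>y$. Here we put $\gamma=3y/2$.
\end{itemize}
In both cases $\ov(h-m)\leq W-\gamma$. In case (A) this is Step 2. In case (B), Step 3 gives $\ov(h-m)\leq W+s-2y$, and $s\leq y/2$.

Suppose that $\beta(m)>0$. Then $d:=W-\gamma-\uv(m)$ is positive and $\beta(m)\leq\mu_md$. Put
\[
A=\ell\mu_{-m},\qquad B=k\mu_m,\qquad q=[\ov(-m)-L]^+,\qquad e=g-q .
\]
If $q>0$, then \eqref{up} gives $0\leq Aeq<Bd\,[e-\gamma]^+$. If $q=0$, then $e=g\geq m+y/2>\gamma$. In either case
\begin{equation}\label{Aq}
e>\gamma,\qquad Aq\leq Bd\,(1-\gamma/e).
\end{equation}
Apply Lemma \ref{L2} to $\uv$ at $m$, using $\alpha(-m)\geq\nu e$ and Step 2:
\[
\uv(m)\geq m+Ae\,(\delta+d+\gamma)-Bd\,\big(\uv(m)-L+s\big).
\]
Substitute $\uv(m)=m+Ag\delta-\gamma-d$ on the left and $\uv(m)-L=g-\delta-\gamma-d$ on the right. Since $Aq\leq Bd$, we get
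\[
(d+\gamma)(1+Ae)\leq Aq\delta+Bd\,(g-\delta-\gamma-d+s)\leq Bd\,(g-\gamma-d+s).
\]
Dividing by $d$ gives $1+Ae+Ae\gamma/d\leq B(g-\gamma-d+s)$. By \eqref{Aq}, $Ae\geq Ag-Bd+Bd\gamma/e$. As $Ae/d+Bd/e\geq2\sqrt{AB}$, we arrive at a necessary condition for a run:
\begin{equation}\label{run}
1\leq(B-A)g-B(\gamma-s)-2\gamma\sqrt{AB}.
\end{equation}
Here $B-A=\mu(1+\e)j$. In case (A) the right-hand side is at most $g/2<1$, a contradiction.

In case (B), Lemma \ref{L1}(ii) and \eqref{s} give $y/2<W-m\leq(1-m)/\kappa$. Since $y\leq m\leq3y/2$, it follows that $m<1/2$ and $y<2/(\kappa+2)\leq2/5$. Therefore
\[
g\leq W_++W\leq2h+2y+\frac{2(1-y)}\kappa\leq2h+\frac6{\kappa+2}.
\]
Using $j=1+Ny$, $Nh=2$ and $6(1+\e)/(\kappa+2)\leq12/7$, we find
\[
(B-A)g\leq\tfrac12+y+\tfrac{12}7\mu Ny .
\]
On the other hand $\gamma-s\geq y$, $B\geq\frac{\mu N}2(1+m)$ and $\sqrt{AB}\geq\frac{\mu N}2(1-m^2)$. As $m<1/2$,
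\[
B(\gamma-s)+2\gamma\sqrt{AB}\geq\tfrac12\mu Ny\,(4+m-3m^2)\geq\tfrac{15}8\mu Ny .
\]
The right-hand side of \eqref{run} is thus at most $1/2+y<1$, a contradiction. So $\beta(m)=0$ in all cases.

\medskip\noindent\emph{Step 5: closing the induction.}
Let $m<1$. Since $\beta(m)=0$, \eqref{low} and \eqref{up} give $\uv(-m)=\ov(-m)=L$, so $I(-m)=\{\nu g\}$. At $x=m$ the own and companion terms vanish. Comparing Lemma \ref{L2} with \eqref{rec} yields $\ov(m)\leq W\leq\uv(m)$. This completes the induction, and the proof for $N$ odd.

\medskip\noindent\emph{Step 6: the tie.}
Let $N=2\ell$, and write $W=W(h)$, $L=L(h)$. Lemma \ref{L2} at $x=0$ excludes both $\ov(0)\geq W$ and $\uv(0)<L$. Thus $e_1=W-\ov(0)$ and $e_2=W-\uv(0)$ satisfy $0<e_1\leq e_2\leq W-L\leq2W$, and $I(0)=[\mu e_1,\mu e_2]$. The same lemma now gives
\begin{align*}
W-e_1&\leq\mu e_1\big[(\ell-\tfrac12)e_1+\ell e_2-(\ell-1)(W-L)\big],\\
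W-e_2&\geq\mu e_2\big[(\ell-\tfrac12)e_2+\ell e_1-(\ell-1)(W-L)\big].
\end{align*}
Dividing by $e_1$ and $e_2$ and subtracting, we get $W(1/e_1-1/e_2)\leq\frac\mu2(e_2-e_1)$. If $e_1<e_2$, this means $2W\leq\mu e_1e_2\leq W^2$, which is false. Hence $\ov(0)=\uv(0)$. \qed

\subsection*{Appendix C. Proof of Theorem \ref{th2}}

By Lemma \ref{L1}, $\max\{m,|L|\}\leq W\leq g\leq2$. So \eqref{rec} gives $\ell\nu\delta\leq1$ and $(\ell-1)\nu|L_+-L|\leq3$, while $\nu\geq\mu(1-\e)$. Interpolate $W$ and $L$ linearly, and extend them as constants near the endpoints. On each compact subset of $[0,1)$ they are then bounded and Lipschitz, uniformly for large $N$.

Along a subsequence they converge locally uniformly, and their derivatives converge weakly. The limits, still denoted by $W$ and $L$, satisfy almost everywhere
\[
W=m+(1-m)\mu_{-m}DW',\qquad L=-m+\tfrac12\mu_{-m}D^2+(1-m)\mu_{-m}DL',
\]
where $D=W-L=\lim g_N$ and $m\leq D\leq2$. Subtracting gives \eqref{D}.

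In terms of $E=(1-m)D^2/2$, equation \eqref{D} reads $E'=(D-2m)/\mu_{-m}$. For two bounded positive solutions, $E_1-E_2$ has the same sign as its derivative. So $|E_1-E_2|$ is nondecreasing. It tends to $0$ as $m\to1$, hence it vanishes. This proves uniqueness, and convergence of the whole sequence.

In equilibrium, $m_N$ jumps by $h$ at rate $\ell\nu g_N$. Its drift converges to the right-hand side of \eqref{lim}, and its martingale part has variance $O(1/N)$ on bounded time intervals. The solution of \eqref{lim} stays away from $1$ on such intervals, so Doob's and Gronwall's inequalities give the stated convergence. Substituting $z=-D(m)$ in \eqref{mfg} gives exactly \eqref{D} and \eqref{lim}.

(a) Let $\mu\leq1/8$. At any $m\in(0,1)$ with $D=4m$, equation \eqref{D} gives $D'>1/(2\mu)\geq4$. So if $D\geq4m$ at one point of $(0,1)$, the same holds at all later points, which contradicts $D\leq2$. Hence $D<4m$ on $(0,1)$ and $D(0)=0$.

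(b) Let $\mu>1/8$ and suppose that $D(0)=0$. Then $\xi=D/m$ is at least $1$ and is bounded near $0$. By \eqref{D},
\[
m\xi'=-\frac{\mu\xi^2-\xi+2}{\mu\xi}+O(m).
\]
The numerator has no real root, so $m\xi'\leq-c<0$ near $0$. This forces $\xi\to+\infty$ as $m\to0$, a contradiction. Thus $D(0)>0$. The solution of \eqref{mfg} through $(-D(0),0)$ therefore crosses $m=0$ at positive speed, is bounded forward in time, and has $m(t)\to1$. Start it slightly before the crossing and apply the symmetry $(z,m)\mapsto(-z,-m)$. This gives, for every small $m_0>0$, a bounded solution with $m(t)\to-1$. \qed

\subsection*{Appendix D. Proof of Theorem \ref{th3}}

We specify rates and values after every history so that \eqref{dp} and \eqref{br} hold. Let $K=\lfloor N(1-a)/2\rfloor$, $a_N=1-2K/N$ and $\eta=1/\mu+1/N$. Throughout, $\eta$ is small, and implied constants do not depend on $\mu$ or $N$.

\medskip\noindent\emph{Sweeps.}
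In a \emph{sweep}, the agents on one side are \emph{leavers} and the others are \emph{stayers}. When there are $k$ leavers, their alignment is $x_k=2k/N-1$ and each flips at rate $\mu g_k$. Stayers do not flip. For the values $b_k$ of leavers and $w_k$ of stayers we require
\begin{equation}\label{sweep}
\begin{split}
w_k&=-x_k+k\mu g_k(w_{k-1}-w_k),\qquad g_k=w_{k-1}-b_k>0,\\
b_k&=x_k+\tfrac\mu2g_k^2+(k-1)\mu g_k(b_{k-1}-b_k).
\end{split}
\end{equation}

\begin{lemma}\label{L3}
Let $K\leq n<N$, and let $(w_n,b_n)$ range over a fixed compact subset of $\{w>b\}$. For small $\eta$, system \eqref{sweep} has a solution for $n<k\leq N$, continuous in $(w_n,b_n)$, with $g_k$ bounded away from $0$ and $+\infty$, and
\[
w_k=w_n+O(\eta),\qquad w_k-b_k=(w_n-b_n)\sqrt{n/k}+O(\eta).
\]
\end{lemma}

\begin{proof}
Put $z_k=w_k-b_k$. We take for $g_k$ the larger root of
\[
g^2-\frac{(k-1)z_{k-1}-1/\mu}{k-1/2}\,g-\frac{w_{k-1}-x_k}{\mu(k-1/2)}=0,
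\]
which is the second line of \eqref{sweep}. Note that $k/N$ is bounded below. As long as $(w_{k-1},z_{k-1})$ stays in a fixed compact subset of $\mathbb R\times(0,+\infty)$, we have
\[
g_k=\frac{k-1}{k-1/2}z_{k-1}+O\Big(\frac1{\mu N}\Big),\qquad
w_k-w_{k-1}=-\frac{x_k+w_{k-1}}{1+k\mu g_k}=O\Big(\frac1{\mu N}\Big).
\]
Moreover $z_k=g_k+w_k-w_{k-1}$ and $\prod_{i=n+1}^k\frac{i-1}{i-1/2}=\sqrt{n/k}+O(1/N)$. Summing the errors gives the stated estimates. For small $\eta$ these keep $(w_k,z_k)$ in a suitably chosen compact set, so the induction runs up to $k=N$.
\end{proof}

\noindent\emph{The cycle.}
An \emph{ordinary sweep} runs until $K$ leavers remain. A \emph{rest} of length $\tau$ follows, in which nobody flips. Then the $N-K$ stayers become the leavers of a new ordinary sweep. With $\theta=e^{-\tau}$, the values are consistent if
\[
w_K=(1-\theta)a_N+\theta b_{N-K},\qquad b_K=-(1-\theta)a_N+\theta w_{N-K}.
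\]
By Lemma \ref{L3}, the right-hand sides define a continuous map of $(w_K,b_K)$ that is within $O(\eta)$ of
\[
(w,b)\mapsto\big((1-\theta)a+\theta((1-\rho)w+\rho b),\ -(1-\theta)a+\theta w\big).
\]
This affine map is a contraction in the maximum norm, with fixed point
\[
w^*=a\,\frac{1-\theta\rho}{1+\theta\rho},\qquad b^*=a\,\frac{\theta(2-\rho)-1}{1+\theta\rho}.
\]
The assumption on $\tau$ gives $w^*>b^*>0$. Brouwer's theorem on a small square around $(w^*,b^*)$ provides a solution, and it satisfies $(w_K,b_K)=(w^*,b^*)+O(\eta)$. During a rest each value is monotone in time, so all values are then at least $b^*-O(\eta)$.

\medskip\noindent\emph{The penalty.}
Let $n=\lceil N/2\rceil$, so that $x_n\in\{0,1/N\}$, and fix $T$ with $e^{-T}w^*<b^*$. A \emph{penalty sweep} runs until $n$ leavers remain. A \emph{stalemate} of length $T$ follows, in which nobody flips. Then the ordinary sweep resumes with the same leavers. When a time $t$ of the stalemate remains, the values are
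\[
w(t)=e^{-t}w_n-(1-e^{-t})x_n,\qquad b(t)=e^{-t}b_n+(1-e^{-t})x_n .
\]
The pair $(w(T),b(T))$ is within $O(\eta)$ of $e^{-T}\big(w^*,\,w^*-\sqrt{1-a}\,(w^*-b^*)\big)$, a fixed point of the region $\{w>b>0\}$. Lemma \ref{L3}, started from $(w(T),b(T))$, gives the rates and the values $w_k',b_k'$ of the penalty sweep. All these values are at most $e^{-T}w^*+O(\eta)$.

\medskip\noindent\emph{Unexpected flips.}
Agents with a positive rate satisfy \eqref{br} by construction. It remains to say what follows a flip by an agent with rate zero, and to check that she does not gain.
\begin{itemize}
\item A stayer flips during a sweep with $k$ leavers. The same sweep continues with $k+1$ leavers. Her gain is $-g_{k+1}<0$.
\item Somebody flips during a rest. A penalty sweep starts, with the current majority as leavers. Her value falls from at least $b^*-O(\eta)$ to at most $e^{-T}w^*+O(\eta)$.
\item A stayer flips during a stalemate. The penalty sweep restarts with $n+1$ leavers, and $b'_{n+1}<w(T)\leq w(t)$.
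\item A leaver flips during a stalemate, and $N$ is odd. Her new side has $n$ members. They become the leavers, and the stalemate continues with the same remaining time. Her gain is zero.
\end{itemize}

In the last remaining case, a leaver flips during a stalemate and $N=2n$. We then use one extra phase. The deviator flips at rate $\mu g'$, her $n$ companions flip at rate $\mu g$, and her opponents do not flip. The first of these flips restores the tie. The stalemate then restarts, and the leavers are the side on which the deviator finds herself.

Write $w=w(T)$, $b=b(T)$ and $z=w-b$. In the extra phase we give the deviator the value $b-g'$, her companions $w-g$, and her opponents $o$. Then \eqref{br} holds for the active agents, and \eqref{dp} becomes
\begin{align*}
b-g'&=h+\tfrac\mu2g'^2+n\mu gg',\\
w-g&=h+\tfrac\mu2g^2+(n-1)\mu g(g-z)+\mu gg',\\
o&=-h+n\mu g(w-o)+\mu g'(b-o).
\end{align*}
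For small $\eta$ we have $b>h$. So for each $g\in[z/2,2z]$ the first equation has one positive root $g'$, continuous in $g$, and $\mu g'\leq b/(ng)$. Divided by $n\mu$, the second equation reads $g(g-z)=O(1/N)$. By the intermediate value theorem it has a solution in $[z/2,2z]$. The third equation gives $o=w+O(\eta)$. If an opponent flips, a penalty sweep starts with her new side as its $n+2$ leavers. She obtains $b'_{n+2}=b+O(\eta)<o$.

\medskip\noindent\emph{Conclusion.}
Start with an ordinary sweep whose leavers are any side with more than $K$ members. Rates and values are now defined after every history and are bounded. The values are continuous at the ends of rests and stalemates, and \eqref{dp} and \eqref{br} hold. So the profile is an equilibrium. Near the tie either side may be chosen as the first leavers, so there is more than one such equilibrium.

Along the path of play, only ordinary sweeps and rests occur. Each full sweep lasts a sum of $N-2K$ independent exponential times, with rates $k\mu g_k$ of order $\mu N$. The durations are therefore i.i.d., with mean $O(1/\mu)$ and variance $O(1/(\mu^2N))$. \qed

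\end{document}
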